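\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,tikz}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\widehat{K}}
\newcommand{\lang}{\mathcal L}
\newcommand{\model}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Ack}{\mathsf{Ack}}
\newcommand{\tow}{\mathsf{tow}}
\newcommand{\Ram}{\mathsf{Ram}}

\begin{document}

\title{A Proper Burial \\ The size of simplicial models for Kripke models with dead agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Kripke model in which agents may be dead corresponds to an impure simplicial complex only if it is proper. An improper model can often be replaced by a larger proper model that satisfies the same formulas. We determine how much larger. For finite models with $n$ agents and local variables, whenever a replacement exists, it suffices to multiply the number of states by a factor that depends only on $n$. The optimal factor is unbounded, but grows more slowly than the inverse Ackermann function: it is asymptotically equal to the inverse of the length function of Higman's lemma. This holds for the three-valued logic of van Ditmarsch and Kuznets, with infinitely many variables per agent, and for its extension with variables stating who is alive. For the extension, the optimal integer factor is exactly $4$ for all $n$ between a tower of $18$ twos and a tower of $65536$ twos. That no constant factor suffices up to bisimulation is true, but unprovable in the fragment $\mathrm{I}\Sigma_2$ of arithmetic.
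\end{abstract}

\section{Introduction}

A distributed system can be described by its global states, as a Kripke model, or by the local states of its agents, as a simplicial complex \cite{HKR,GLR21}. In the second description a global state is a facet, that is, a maximal set of compatible local states. When agents can crash, facets have different sizes and the complex is impure \cite{vDK,GLR22}.

Since no facet contains another, the two descriptions only match for \emph{proper} Kripke models, in which each state is distinguished from every other state by one of its own live agents. A crash that none of the survivors has noticed makes a model improper. Van Ditmarsch and Kuznets \cite[Section~6]{vDK} show by an example that the information in an improper model may still be found in a bigger, proper one. We ask how much bigger it has to be.

\begin{example}\label{ex.lozenge}
This is their example, with the values of the variables left out. On the left, agents $a$ and $b$ cannot tell the state where $c$ is dead from the state where $c$ is alive. Drawn as a complex, the first state would be a side of the triangle for the second state, and so would not be a facet.
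\begin{center}
\begin{tikzpicture}[round/.style={circle,fill=white,inner sep=1}]
\node (s) at (-6,1) {$\{a,b\}$};
\node (t) at (-2.8,1) {$\{a,b,c\}$};
\draw (s) -- node[above] {$ab$} (t);
\fill[gray!25] (0.29,1) -- (2,0) -- (2,2) -- cycle;
\fill[gray!25] (4,0) -- (4,2) -- (5.71,1) -- cycle;
\node[round] (c0) at (.29,1) {$c_0$};
\node[round] (a0) at (2,0) {$a_0$};
\node[round] (b0) at (2,2) {$b_0$};
\node[round] (b1) at (4,0) {$b_1$};
\node[round] (a1) at (4,2) {$a_1$};
\node[round] (c1) at (5.71,1) {$c_1$};
\draw (a0) -- (b0) -- (c0) -- (a0) -- (b1) -- (c1) -- (a1) -- (b1);
\draw (b0) -- (a1);
\end{tikzpicture}
\end{center}
On the right, every vertex has two copies. Reading off the copy numbers, the triangles spell the words $000$ and $111$, and the two horizontal edges spell $01$ and $10$. These edges are facets because the short words are not subsequences of the long words.
\end{example}

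\begin{example}\label{ex.five}
The same recipe cannot accommodate a fourth agent, as every binary word of length four has one of $01$, $10$, $000$, $111$ as a subsequence. With three copies we can handle five agents: take the words $10$, $001$, $0111$, $00000$, together with their translates modulo $3$. One might guess from this that the number of copies keeps growing at a visible rate. In fact, four copies already last for a very long time, though not forever.
\end{example}

\paragraph*{Our results.}
We consider finite Kripke models with local variables, over a language with infinitely many variables for each agent. A simplicial model \emph{represents} such a model if its facets and the states of the model have the same theories. Let $\rho(n)$ be the least integer $m$ such that every representable model for $n$ agents has a representation with at most $m$ times as many facets as the model has states. Here theories are taken in the language of \cite{vDK}. Let $\rho^+(n)$ be the same number for the language that can also say who is alive.

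Let $h(n)$ be the least size of an alphabet over which there are words $w_1,\dots,w_n$ with $|w_k|\le k$, none of which is a subsequence of a later one. Our main result, Theorem~\ref{thm.main}, is that
\[ h(n)-O(1)\ \le\ \rho(n)\ \le\ \rho^+(n)\ \le\ h(n)+O\bigl(h(n)^{5/6}\bigr). \]
The function $h$ tends to infinity by Higman's lemma, but more slowly than the inverse Ackermann function $\alpha$. As a consequence, the fact that Kripke models are more succinct than bisimilar simplicial models by an unbounded factor cannot be proved with $\Sigma_2$-induction (Corollary~\ref{cor.unprovable}). Theorem~\ref{thm.four} gives concrete values. Writing $\tow(x)$ for a tower of $x$ twos,
\[ \rho^+(n)=4 \qquad\text{whenever}\qquad \tow(18)\le n\le\tow(65536), \]
and the factor $4$ also suffices for all smaller $n$. If at least $\alpha(n)+4$ agents are alive in every state, then the factor $2$ of Example~\ref{ex.lozenge} suffices.

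\paragraph*{Relevance for distributed computing.}
A copy number can be seen as a tag in the local state of a process. It has no effect on what the process knows, and serves to keep executions with unnoticed crashes visible as facets. For twelve or more processes of which a majority is always alive, our constructions need a tag of one bit. With only two guaranteed survivors, two bits suffice for any realistic number of processes.

\paragraph*{Survey of related works.}
The three-valued logic has been axiomatized in \cite{RDK}, and its extension with variables for life and death is studied in \cite{DKR,BDKR}. Improper models have been made proper by unravelling \cite{GLR22,GKLR} and, when no agent is dead, by a product of quadratic size \cite{BS}. We know of no earlier linear upper bound for models with dead agents, nor of an unbounded lower bound for models with local variables. For the growth of $h$ we rely on \cite{Friedman}.

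\paragraph*{Outline of our contribution.}
Section~\ref{sec.prelim} recalls the logic and the combinatorics. Section~\ref{sec.schemes} builds representations from sets of words. Sections~\ref{sec.lower} and~\ref{sec.upper} prove the two halves of the main result, and Section~\ref{sec.small} deals with the factors $2$ and $4$. Section~\ref{sec.lit} returns to the related works and Section~\ref{sec.further} lists open questions.

\section{Technical preliminaries: models and words}\label{sec.prelim}

We fix a linearly ordered set $A$ of $n\ge2$ agents and pairwise disjoint, countably infinite sets $P_a$ of local variables, for $a\in A$.

\begin{definition}[Languages]
The language $\lang^+$ is given by
$\phi ::= a_\downarrow \mid p_a \mid \neg\phi \mid (\phi\wedge\phi)\mid \M_a\phi$,
with $a\in A$ and $p_a\in P_a$. The language $\lang_K$ consists of the formulas without the \emph{global variables} $a_\downarrow$, which are read `$a$ is alive'.
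\end{definition}

\begin{definition}[Model]
A \emph{model} $\model=(S,\sim,L)$ has a non-empty set $S$ of states, a symmetric and transitive relation $\sim_a$ on $S$ for each agent $a$, and a set $L(s)$ of local variables for each state $s$. We require that the set $A_s:=\{a\mid s\sim_a s\}$ of agents \emph{alive} in $s$ is non-empty, and that $s\sim_a t$ implies $L(s)\cap P_a=L(t)\cap P_a$. The model is \emph{proper} if for all $s\ne t$ there is an $a\in A_s$ with $s\not\sim_a t$.
\end{definition}

Thus the local epistemic models of \cite{vDK} are proper, whereas our models need not be. We write $[s]_a$ for $\{t\mid s\sim_a t\}$. Definability $\bowtie$ and truth $\models$ are as in \cite{vDK,BDKR}:
\[\begin{array}{ll@{\qquad}ll}
s\bowtie a_\downarrow & \text{always} & s\models a_\downarrow & \text{iff } a\in A_s\\
s\bowtie p_a & \text{iff } a\in A_s & s\models p_a & \text{iff } a\in A_s \text{ and } p_a\in L(s)\\
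s\bowtie\neg\phi & \text{iff } s\bowtie\phi & s\models\neg\phi & \text{iff } s\bowtie\phi \text{ and } s\not\models\phi\\
s\bowtie\phi\wedge\psi & \text{iff } s\bowtie\phi \text{ and } s\bowtie\psi & s\models\phi\wedge\psi & \text{iff } s\models\phi \text{ and } s\models\psi\\
s\bowtie\M_a\phi & \text{iff } t\bowtie\phi \text{ for some } t\sim_a s & s\models\M_a\phi & \text{iff } t\models\phi \text{ for some } t\sim_a s
\end{array}\]
For $\lang\in\{\lang_K,\lang^+\}$, two states are \emph{$\lang$-equivalent} if the same formulas of $\lang$ are true in them. Then also the same formulas are false and the same are undefined. Moreover, the same agents are alive, because $p_a$ is defined exactly where $a$ is alive.

A \emph{bisimulation} between two models is a relation that satisfies the usual forth and back conditions for each $\sim_a$, and that only relates states with the same live agents and the same values for the variables of those agents. Related states are $\lang^+$-equivalent, by the induction of \cite[Theorem~4.2]{BDKR}, which does not use properness. Two models are \emph{bisimilar} if some bisimulation relates each state of either model to a state of the other.

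\paragraph*{Simplicial models.}
A \emph{simplicial model} $\C=(C,\chi,\ell)$ consists of a non-empty family $C$ of non-empty sets of vertices, closed under non-empty subsets, a colouring $\chi$ of the vertices by agents that is injective on each $X\in C$, and a set $\ell(v)\subseteq P_{\chi(v)}$ for each vertex $v$. The maximal members of $C$ are its \emph{facets}. We view $\C$ as the proper model whose states are the facets, with $X\sim_aY$ iff $a\in\chi(X\cap Y)$, and $L(X)=\bigcup_{v\in X}\ell(v)$. By \cite[Section~6]{vDK} this agrees with the simplicial semantics, and every proper model arises in this way, up to the values of dead agents' variables.

\begin{definition}[Representation]
A simplicial model $\C$ is an \emph{$\lang$-representation} of $\model$ if each state of $\model$ is $\lang$-equivalent to a facet of $\C$, and each facet to a state.
\end{definition}

\paragraph*{Bad sequences.}
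A word $u$ \emph{embeds} in a word $v$ if it is a (not necessarily contiguous) subsequence of $v$. A sequence of words is \emph{bad} if no word embeds in a later one. By Higman's lemma \cite{Higman}, bad sequences over a finite alphabet are finite. Together with K\H{o}nig's lemma this justifies the next definition.

\begin{definition}
$H(r)$ is the greatest length of a bad sequence $w_1,w_2,\dots$ over $r$ letters with $|w_k|\le k$ for all $k$, and $h(n):=\min\{r\ge1\mid H(r)\ge n\}$.
\end{definition}

The function $H$ is non-decreasing, and $H(r)\ge r+1$. The Ackermann hierarchy is given by $\Ack_1(x)=2x$ and $\Ack_{d+1}(x)=\Ack_d^x(1)$, where the exponent denotes iteration. So $\Ack_2(x)=2^x$, $\Ack_3=\tow$, and $\Ack_4(4)=\tow(65536)$. Every unary primitive recursive function is bounded on the arguments $x\ge3$ by some $\Ack_d$. We put $\alpha(n):=\min\{d\ge1\mid\Ack_d(3)\ge n\}$.

We use three published results.
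\begin{itemize}
\item[(F1)] Let $\Ram(k,t,c)$ be the least $N$ such that, for every colouring of the $k$-element subsets of an $N$-element set with $c$ colours, some $t$-element subset is homogeneous. Then $\Ram(1,t,c)\le tc$, and $\Ram(k,t,c)\le c^{\Ram(k-1,t,c)^k}$ for $2\le k\le t$ and $c\ge2$. This is a weak form of the bound of Erd\H{o}s and Rado \cite{ER}.
\item[(F2)] $H$ eventually dominates every multiply recursive function, that is, every function at a level below $\omega^\omega$ of the fast-growing hierarchy \cite{Friedman}. (Friedman allows $|w_k|\le k+1$, which gives a value between $H(r)$ and $H(r+1)$.)
\item[(F3)] The provably total recursive functions of $\mathrm I\Sigma_2$, arithmetic with induction for $\Sigma_2$-formulas, are multiply recursive; see \cite{FW}.
\end{itemize}
Facts (F2) and (F3) are only needed for Corollary~\ref{cor.unprovable}. We also need the following standard construction, which we include for its exact indices. For $v\in\N^d$, let $|v|$ be the sum of the entries.

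\begin{lemma}\label{lem.vectors}
For all $d,x\ge1$ there are non-zero vectors $v_i\in\N^d$, for $x\le i<\Ack_d(x)$, that strictly decrease in the lexicographic order and satisfy $|v_i|\le i$.
\end{lemma}
\begin{proof}
By induction on $d$. For $d=1$ take $v_i=2x-i$. For $d+1$, let $x_j:=\Ack_d^j(1)$. For each $j<x$, the induction hypothesis for $x_j$ gives vectors $v'_i$ for $x_j\le i<x_{j+1}$, and we put $v_{i+x-1}:=(x-1-j,\,v'_i)$. These vectors are non-zero, decrease lexicographically, and obey the bound. Their indices run from $x$ to $\Ack_{d+1}(x)+x-2\ge\Ack_{d+1}(x)-1$.
\end{proof}

\begin{lemma}\label{lem.speed}
$H(r+d)\ge\Ack_d(H(r))$ for all $r,d\ge1$.
\end{lemma}
\begin{proof}
Let $w_1,\dots,w_x$ witness $x=H(r)$. Only the last word can be empty. Remove the last word, and continue with the words $z_1^{v_i(1)}\cdots z_d^{v_i(d)}$ for $x\le i<\Ack_d(x)$, where $z_1,\dots,z_d$ are new letters and the $v_i$ come from Lemma~\ref{lem.vectors}. End with the empty word. The resulting sequence is bad and respects the length bounds.
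\end{proof}

\section{From words to simplicial models}\label{sec.schemes}

One kind of improperness cannot be repaired. It is the two-agent example of \cite[Section~6]{vDK}, and it is what the single-agent axiom of \cite{GLR22} excludes.

\begin{definition}[Admissible]
A model is \emph{admissible} if $A_s=\{a\}$ and $s\sim_at$ imply $A_t=\{a\}$.
\end{definition}

For admissible models we proceed as in Example~\ref{ex.lozenge}. Each vertex gets a copy for every letter of an alphabet, and a scheme says which copies may form a facet.

\begin{definition}[Scheme]
Let $2\le\mu\le n$. A \emph{$\mu$-scheme} over a finite non-empty alphabet $\Sigma$ assigns to each $B\subseteq A$ with $|B|\ge\mu$ a set $R_B$ of functions $B\to\Sigma$, called \emph{rows}, such that:
\begin{description}
\item[cover] for all $a\in B$ and $y\in\Sigma$ there is a $g\in R_B$ with $g(a)=y$;
\item[separation] if $B\subsetneq B'$, then no row in $R_B$ is the restriction of a row in $R_{B'}$.
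\end{description}
By convention, $R_{\{a\}}$ consists of a single arbitrary row, to which these conditions do not apply.
\end{definition}

\begin{proposition}\label{prop.product}
Let a $\mu$-scheme be given, and a finite admissible model $\model$ in which every state has either one or at least $\mu$ live agents. Then $\model$ is bisimilar to a simplicial model with at most $\sum_{s\in S}|R_{A_s}|$ facets.
\end{proposition}
\begin{proof}
For $s\in S$ and $g\in R_{A_s}$ let
\[ X_{s,g}:=\{([s]_a,a,g(a))\mid a\in A_s\}. \]
Let $C$ consist of the non-empty subsets of these sets. The vertex $([s]_a,a,y)$ has colour $a$ and valuation $L(s)\cap P_a$, which does not depend on the representative $s$.

Suppose that $X_{s,g}\subseteq X_{t,g'}$. Then $A_s\subseteq A_t$, the row $g$ is a restriction of $g'$, and $s\sim_at$ for all $a\in A_s$. It follows that $A_s=A_t$, by separation if $|A_s|\ge\mu$ and by admissibility if $|A_s|=1$. So the two sets are equal, and the facets are exactly the sets $X_{s,g}$.

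Relate each $s$ to all facets $X_{s,g}$. This relation is total on both sides and respects live agents and their variables. For back, if $X_{s,g}$ and $X_{t,g'}$ share an $a$-vertex, then $s\sim_at$. For forth, let $s\sim_at$ and $g\in R_{A_s}$. If $|A_t|\ge\mu$, cover gives a $g'\in R_{A_t}$ with $g'(a)=g(a)$. Otherwise $A_t=\{a\}=A_s$, and we take $g'=g$. In both cases $X_{s,g}\sim_aX_{t,g'}$.
\end{proof}

For a word $w$ over $\Z_m$ and $c\in\Z_m$, the \emph{shift} $w+c$ is obtained by adding $c$ to every letter. A sequence $w_\mu,\dots,w_n$ over $\Z_m$ is \emph{shift-bad} if $|w_k|=k$ for all $k$ and no shift of a word embeds in a later word. Example~\ref{ex.five} contains such a sequence.

\begin{lemma}\label{lem.shift}
A shift-bad sequence $w_\mu,\dots,w_n$ over $\Z_m$ yields a $\mu$-scheme with $|R_B|\le m$ for all $B$.
\end{lemma}
\begin{proof}
Let $R_B$ consist of the $m$ shifts of $w_{|B|}$, written along $B$ in increasing order. Cover is clear. If $w_j+c$ were a restriction of $w_k+c'$ with $j<k$, then $w_j+(c-c')$ would embed in $w_k$.
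\end{proof}

\begin{proposition}\label{prop.exist}
A finite admissible model is bisimilar to a simplicial model with at most $n|S|$ facets. A model that is not admissible has no representation in either language.
\end{proposition}
\begin{proof}
For $2\le k\le n$, let $w_k$ over $\Z_n$ consist of $k-1$ zeros followed by the letter $k-1$. The first and last letters of $w_j+c$ differ. So if $w_j+c$ embeds in $w_k$, then $c=0$ and $j=k$. Now apply Lemma~\ref{lem.shift} and Proposition~\ref{prop.product}.

If $A_s=\{a\}$, $s\sim_at$ and $b\in A_t\setminus\{a\}$, then $\M_ap_b$ is defined in $s$. A facet equivalent to $s$ would be an isolated $a$-vertex, where that formula is undefined.
\end{proof}

\begin{definition}[Price of properness]
For $1\le\mu\le n$, let $\rho_\mu(n)$ be the least integer $m$ such that every finite admissible model for $n$ agents, with at least $\mu$ agents alive in each state, has an $\lang_K$-representation with at most $m|S|$ facets. Define $\rho^+_\mu(n)$ in the same way for $\lang^+$. We write $\rho$ and $\rho^+$ for $\rho_1$ and $\rho^+_1$.
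\end{definition}

Clearly $\rho_\mu(n)\le\rho^+_\mu(n)\le n$, and neither number increases with $\mu$. All our upper bounds come from Proposition~\ref{prop.product}, and so also hold for bisimilarity.

\section{No constant factor suffices}\label{sec.lower}

An arbitrary representation need not come from a scheme. It can treat each set of agents differently, and can copy different vertices a different number of times. With Ramsey's theorem we find a set of agents that it treats uniformly.

\begin{definition}[Pattern]
A \emph{$(\mu,K)$-pattern} over $\Sigma$ is a family of non-empty sets $W_k\subseteq\Sigma^k$, for $\mu\le k\le K$, such that no word of $W_j$ embeds in a word of $W_k$ when $j<k$. It is \emph{full} if for every $k$, every position $i\le k$ and every $y\in\Sigma$, some word of $W_k$ has $y$ at position $i$.
\end{definition}

\begin{lemma}\label{lem.ramsey}
Let $m\ge1$ and $K\ge\mu\ge2$. Let $N=\Ram(K,2K,2^{(m+1)^K})$ and $n\ge m(N+1)$. If $\rho_\mu(n)\le m$, then there is a $(\mu,K)$-pattern over at most $m$ letters. If $\rho^+_\mu(n)\le m$, then there is a full one.
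\end{lemma}
\begin{proof}
We define a model with two kinds of states. The \emph{central} states are the sets $B\subseteq A$ with $|B|\ge\mu$, and the agents alive in $B$ are its members. The \emph{pendant} states are the pairs $(a,i)$ with $a\in A$ and $1\le i\le2^n$, and there all agents are alive. For agent $a$, the central states containing $a$ and the pendant states $(a,i)$ together form one equivalence class. Each $(b,i)$ with $b\ne a$ forms a class by itself. For each $(a,i)$ we choose a different variable $p^{a,i}$, belonging to an agent other than $a$, and make it true in $(a,i)$ only. No other variable is ever true. This is an admissible model with $|S|<(n+1)2^n$.

Let $\C$ be a representation with at most $m|S|$ facets. Call a facet \emph{central} if it is equivalent to a central state, and call a vertex central if it lies in a central facet. Every $B$ with $|B|\ge\mu$ is the colour set of a central facet. Let $m_a\ge1$ be the number of central $a$-vertices, and call $a$ \emph{small} if $m_a\le m$.

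\emph{There are at least $N$ small agents.} Let $v$ be a central $a$-vertex. Each $\M_ap^{a,i}$ is true in a central facet containing $v$. So $v$ lies in a facet where $p^{a,i}$ is true, and the only state to which this facet can be equivalent is $(a,i)$. The facet therefore determines $a$ and $i$, and then also $v$. Hence $\C$ has at least $2^n\sum_am_a$ facets. With fewer than $N$ small agents we would have
\[ 2^n\sum_am_a\ \ge\ 2^n\bigl((m+1)n-mN\bigr)\ \ge\ 2^nm(n+1)\ >\ m|S|, \]
which is impossible.

\emph{Extracting a pattern.} Number the central vertices of each small agent $a$ as $1,\dots,m_a$. For a set $B$ of at least $\mu$ small agents, each central facet with colour set $B$ then spells a word, when read in the order of the agents. Let $W(B)\neq\emptyset$ be the set of these words. Label each $K$-element set of small agents with the union of the $W(B)$ over its initial segments $B$ of size at least $\mu$. A label is a set of words of length at most $K$ over $m$ letters, so there are at most $2^{(m+1)^K}$ labels. Take a homogeneous set $G'$ of $2K$ small agents, let $G$ consist of its first $K$ members, and let $W_k$ be the set of words of length $k$ in the common label.

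Every $B\subseteq G$ is an initial segment of a $K$-element subset of $G'$. So $W(B)=W_{|B|}$ whenever $B\subseteq G$ and $|B|\ge\mu$. Suppose that $u\in W_j$ embeds in $u'\in W_k$, with $j<k$. Choose $B'\subseteq G$ of size $k$ and a central facet $Y$ with colour set $B'$ that spells $u'$. The positions used by the embedding form a set $B\subsetneq B'$. As $u\in W(B)$, some central facet with colour set $B$ spells $u$. This facet is a proper subset of $Y$, a contradiction. So the $W_k$ form a pattern.

\emph{Fullness.} Now let $\C$ be an $\lang^+$-representation. For $\mu\le|B|\le K$ put $\delta_B:=\bigwedge_{b\in B}b_\downarrow\wedge\bigwedge_{b\notin B}\neg b_\downarrow$. If $a\in B$, then $\M_a\delta_B$ is true in every central state containing $a$. So every central $a$-vertex lies in a facet with colour set $B$, and this facet is central because $B\ne A$. For a set $B$ of small agents, the letters at the position of $a$ in the words of $W(B)$ are therefore exactly $1,\dots,m_a$. Finally, each $a\in G$ is the first member of a $K$-element subset of $G'$, so that $m_a$ is the number of first letters of words in $W_K$. Thus $m_a$ is the same for all $a\in G$, and the pattern is full over $\{1,\dots,m_a\}$.
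\end{proof}

\begin{proposition}\label{prop.lower}
There is a constant $d$ such that $\rho_\mu(n)>h(n)-\mu-d$ for all $2\le\mu\le n$.
\end{proposition}
\begin{proof}
Given $m\ge1$, let $x=H(m+\mu-1)$ and $K=x+1$. There is no $(\mu,K)$-pattern over $m$ letters. Indeed, we could otherwise pick a word from each $W_k$ and put $\mu-1$ new letters in front as one-letter words. This would give a bad sequence of length $K$ over $m+\mu-1$ letters that respects the length bounds.

By Lemma~\ref{lem.ramsey} we thus have $\rho_\mu(n)>m$ for $n\ge m(N+1)$. As $x\ge m+\mu\ge3$, fact (F1) bounds $m(N+1)$ by a fixed primitive recursive function of $x$. So there is a $d$, independent of $m$ and $\mu$, such that
\[ m(N+1)\ \le\ \Ack_d(x)\ \le\ H(m+\mu-1+d), \]
where the second step is Lemma~\ref{lem.speed}. Now take $m=h(n)-\mu-d$. If $m<1$ there is nothing to prove. Otherwise the right-hand side is $H(h(n)-1)<n$.
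\end{proof}

\section{An asymptotically optimal scheme}\label{sec.upper}

We now turn a bad sequence over $r$ letters into a scheme with about $r$ rows per set. The difficulty lies with the small sets: their rows must cover all letters, and yet must be avoided by all longer rows. We solve this with a few special letters. Rows with special letters are expensive, so we divide the agents at random into types, and use many such rows only for small sets whose agents all have the same type.

\paragraph*{Parameters and code words.}
Let $r=h(n)$, let $T\ge3$ be an integer, and put
\[ k_0=8T^2,\qquad q=\max\Bigl\{8T^3,\Bigl\lceil\frac{r+6T}{T-2}\Bigr\rceil\Bigr\},\qquad m=Tq,\qquad Q=\{q,q+1,\dots,m-q\}\subseteq\Z_m. \]
Then $Q=-Q$ and $|Q|>r+6T$. Let $D\subseteq Q$ consist of $q,2q,\dots,(T-1)q$ and, for each of these, one adjacent element of $Q$. Thus $|D|<2T$. In $Q\setminus D$ choose $4T$ letters $e_0,\dots,e_{4T-1}$ and $r$ further letters. Let $w_1,\dots,w_n$ be a bad sequence over these $r$ letters with $|w_k|\le k$.

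For $k_0<k\le n$, the \emph{code word} $u_k$ consists of a list of the elements of $D$, followed by $e_{k\bmod 4T}$, followed by $w_{\lfloor k/(4T)\rfloor}$. Its letters lie in $Q$, and $|u_k|\le2T+k/(4T)\le k/(2T)$.

\begin{lemma}\label{lem.code}
If $k_0<k<k'\le n$ and $c\in\Z_m$, then $u_k+c$ does not embed in any word obtained from $u_{k'}$ by inserting zeros.
\end{lemma}
\begin{proof}
For $c\ne0$ it suffices to show that $D+c\not\subseteq Q\cup\{0\}$. If $c$ is a multiple of $q$, then $D$ contains an element adjacent to $-c$, so that $D+c$ contains $1$ or $-1$. If not, the coset $c+q\Z_m$ has two elements outside $Q\cup\{0\}$, and $D+c$ contains all elements of that coset except possibly $c$.

For $c=0$, the word $u_k$ would embed in $u_{k'}$. The letters $e_i$ then force $k\equiv k'\pmod{4T}$, so that $\lfloor k/(4T)\rfloor<\lfloor k'/(4T)\rfloor$. But $w_{\lfloor k/(4T)\rfloor}$ would embed in $w_{\lfloor k'/(4T)\rfloor}$, contradicting badness.
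\end{proof}

\paragraph*{The rows.}
The alphabet is $\Sigma=\Z_m\cup J$, where $J=\Z_T\times\{2,\dots,k_0\}$ is the set of \emph{special} letters. Define $\beta:\Sigma\to\Z_T$ by $\beta(y)=\lfloor y/q\rfloor$ for $y\in\{0,\dots,m-1\}$, and $\beta((\gamma,j))=\gamma+1$. Note that $y\ne(\beta(y),k)$ for all $y$ and $k$.

Let $\tau:A\to\{0,\dots,T-1\}$ assign a \emph{type} to each agent. Let $B\subseteq A$ have size $k\ge2$. If $k\le k_0$, then $R_B$ has the following rows.
\begin{itemize}
\item[(a)] For each $a\in B$ and $y\in J$, the row with $y$ at $a$ and $(\beta(y),k)$ elsewhere. If $\tau$ is constant on $B$, we also include these rows for all $y\in\Z_m$.
\item[(b)] If $\tau$ is not constant on $B$: for each $y\in\Z_m$, the row $a\mapsto y+k\tau(a)$.
\end{itemize}
If $k>k_0$, some type has at least $k/T\ge2|u_k|$ agents in $B$. Among these agents we fix disjoint sets $B_1$ and $B_2$ of size $|u_k|$. Then $R_B$ has the following rows, where words are written in the order of the agents.
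\begin{itemize}
\item[(c)] For each $y\in\Z_m$, the row with $u_k+y$ on $B_1$ and $y$ elsewhere.
\item[(d)] For each $(\gamma,j)\in J$ and $i\in\{1,2\}$, the row with $u_k+\gamma q$ on $B_i$ and $(\gamma,j)$ elsewhere.
\end{itemize}

\begin{lemma}\label{lem.scheme}
For every $\tau$, these rows form a $2$-scheme.
\end{lemma}
\begin{proof}
For $k\le k_0$, the rows (a) cover $J$, and the rows (a) or (b) cover $\Z_m$. For $k>k_0$, the rows (c) cover $\Z_m$, and the rows (d) cover $J$ because $B_1\cap B_2=\emptyset$.

For separation, suppose that $g\in R_B$ is a restriction of $g'\in R_{B'}$, where $k=|B|<|B'|=k'$. We distinguish cases according to the kind of $g$.
\begin{itemize}
\item \emph{Kind (a).} The letters of $g$ are the two distinct letters $y$ and $(\beta(y),k)$. So $g'$ has a special letter, and is of kind (a) or (d).

If $g'$ is of kind (a), it has just two letters, $y'$ and $(\beta(y'),k')$. As $k\ne k'$, we get $y'=(\beta(y),k)$ and $y=(\beta(y'),k')$. Then $\beta(y')=\beta(y)+1$ and $\beta(y)=\beta(y')+1$, which is impossible in $\Z_T$ for $T\ge3$.

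If $g'$ is of kind (d), its only special letter $(\gamma,j)$ equals $(\beta(y),k)$. Hence $y\in\Z_m$ and $\beta(y)=\gamma$, that is, $y-\gamma q\in\{0,\dots,q-1\}$. But $y$ is a letter of $u_{k'}+\gamma q$, so that $y-\gamma q\in Q$, a contradiction.

\item \emph{Kind (b).} Take $a,b\in B$ with $\Delta:=\tau(a)-\tau(b)>0$. Then $g(a),g(b)\in\Z_m$ and $g(a)-g(b)=k\Delta$, where $0<k\Delta<q$. In rows of kinds (a) and (d), all agents with a letter in $\Z_m$ have the same type, so $g'$ is of neither kind. If $g'$ is of kind (b), then $(k'-k)\Delta=0$ in $\Z_m$, although $0<(k'-k)\Delta<q$. If $g'$ is of kind (c), then at most one of $a,b$ is in $B'_1$, so that $g'(a)-g'(b)\in Q\cup\{0\}$. But $k\Delta\notin Q\cup\{0\}$.

\item \emph{Kind (c) or (d).} Then $k'>k_0$, so $g'$ is also of one of these kinds. Some shift $u_k+y$ embeds in $g$. After deleting its special letters, $g'$ spells a shift $u_{k'}+y'$, possibly with copies of $y'$ inserted. Subtracting $y'$ gives a contradiction with Lemma~\ref{lem.code}. \qedhere
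\end{itemize}
\end{proof}

\begin{proposition}\label{prop.upper}
Every finite admissible model for $n$ agents is bisimilar to a simplicial model with at most $\bigl(h(n)+O(h(n)^{5/6})\bigr)|S|$ facets, where the implied constant is absolute.
\end{proposition}
\begin{proof}
Choose the types independently and uniformly at random. If $|B|>k_0$, then $|R_B|\le m+2|J|$. If $2\le|B|=k\le k_0$, then $\tau$ is constant on $B$ with probability $T^{1-k}$, so the expected size of $R_B$ is at most $k_0|J|+m+kT^{1-k}m$. We have $kT^{1-k}\le2/T$, $|J|\le Tk_0$, and $q\le r/(T-2)+8T^3$. For every non-empty $B$ the expected size of $R_B$ is therefore at most
\[ (T+2)q+Tk_0^2\ \le\ r+\frac{4r}{T-2}+O(T^5). \]
For $T=\lceil r^{1/6}\rceil+2$ this is $r+O(r^{5/6})$. By linearity of expectation, some $\tau$ makes $\sum_s|R_{A_s}|$ at most $|S|$ times this bound. Apply Lemma~\ref{lem.scheme} and Proposition~\ref{prop.product}.
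\end{proof}

\begin{theorem}\label{thm.main}
We have $h(n)-O(1)\le\rho(n)\le\rho^+(n)\le h(n)+O(h(n)^{5/6})$. For every fixed $\mu\ge1$, both $\rho_\mu(n)$ and $\rho^+_\mu(n)$ are asymptotically equal to $h(n)$, and in particular tend to infinity.
\end{theorem}
\begin{proof}
Combine Propositions~\ref{prop.lower} and~\ref{prop.upper}, using $\rho_2\le\rho$ and $\rho_\mu\le\rho^+_\mu\le\rho^+$. As each $H(r)$ is finite, $h$ tends to infinity.
\end{proof}

In the next statement, finite models with finitely many true variables are coded as numbers in any usual way.

\begin{corollary}\label{cor.unprovable}
We have $\rho^+(n)=o(\alpha(n))$. Moreover, the following is true but not provable in $\mathrm I\Sigma_2$: for every $m$ there is a finite admissible model, for some number of agents, that is not bisimilar to any simplicial model with at most $m|S|$ facets.
\end{corollary}
\begin{proof}
By (F2), $H(r)\ge\Ack_{r^2}(3)$ for large $r$. So $h(n)\le\lceil\sqrt{\alpha(n)}\rceil$ for large $n$, which gives the first claim.

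The statement is true by Proposition~\ref{prop.lower}, whose models have finitely many true variables. Being a witness for $m$ is a primitive recursive property. If the statement were provable in $\mathrm I\Sigma_2$, then by (F3) the number $f(m)$ of agents in the least witness for $m$ would be multiply recursive. By Proposition~\ref{prop.upper}, for large $r$ no model with at most $H(r)$ agents is a witness for $2r$. Thus $f(2r)>H(r)$ for large $r$, contradicting (F2).
\end{proof}

\section{Two copies and four copies}\label{sec.small}

Theorem~\ref{thm.main} says little about any number of agents that one could meet. For those we return to shift-bad sequences. A \emph{run} of a word is a maximal block of equal consecutive letters.

\begin{lemma}\label{lem.binary}
For all $d,x\ge1$ there is a shift-bad sequence over $\Z_2$ of words $w_k$ with $d+1$ runs, for $x+d+1\le k\le\Ack_d(x)+d$.
\end{lemma}
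\begin{proof}
Let $v=v_{k-d-1}$ be as in Lemma~\ref{lem.vectors}. Let $w_k$ start with $0$ and have runs of lengths $v(1)+1,\dots,v(d)+1$ and $k-d-|v|\ge1$. An embedding between words with equally many runs maps each run into the run with the same number. So $w_j+1$ does not embed in $w_k$. Nor does $w_j$ if $j<k$, because the vectors decrease lexicographically.
\end{proof}

\begin{lemma}\label{lem.four}
For $n=\tow(65536)$ there are a shift-bad sequence $w_7,\dots,w_n$ over $\Z_2$ and a shift-bad sequence $w'_2,\dots,w'_n$ over $\Z_4$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem.binary} with $d=x=4$ gives $w_9,\dots,w_n$, each with five runs. Add $w_7=0101010$ and $w_8=00010101$, which have seven and six runs. No word embeds in a word with fewer runs, so the sequence is shift-bad.

For $k\ge7$, obtain $w'_k$ from $w_k$ by replacing each $1$ by $2$. Even shifts then correspond to shifts in $\Z_2$, and odd shifts contain only odd letters, so this part is shift-bad. Let $w'_2,\dots,w'_6$ be
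\[ 10,\qquad 012,\qquad 0001,\qquad 00111,\qquad 011111. \]
All their shifts contain an odd letter, and so do not embed in any $w'_k$ with $k\ge7$. It remains to compare the five words with each other. None of $10$, $21$, $32$, $03$ embeds in one of the last four. The shifts of $012$ have three different letters, and the last three words have only two. Among the last three, a non-zero shift contains $2$ or $3$, and the number of zeros decreases.
\end{proof}

\begin{lemma}\label{lem.three}
There is no full $(2,7)$-pattern over at most three letters.
\end{lemma}
\begin{proof}
Suppose there is one, and take any word $z'z\in W_2$. For $3\le k\le7$, fullness gives a word $z'u_k\in W_k$. The words $u_3,\dots,u_7$ have lengths $2,\dots,6$, form a bad sequence, and do not contain $z$. They cannot all be powers of one letter, so there are exactly two letters $x,y$ other than $z$.

If $W_2$ contains no word over $\{x,y\}$, then fullness at the second position gives $zx,zy\in W_2$. The words of $W_3$ and $W_4$ that start with $z$ are then $zzz$ and $zzzz$, which is impossible. By symmetry we may therefore assume that $yx\in W_2$ or $yy\in W_2$.

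If $yx\in W_2$, every $u_k$ has the form $x^iy^j$. If $yy\in W_2$, at most one $u_k$ is a power of $x$, and the others have the form $x^iyx^j$. In both cases we obtain at least four pairs $(i,j)$ with strictly increasing sums, of which the first has sum at most $2$. By badness they form an antichain in $\N^2$. But an antichain containing $(i,j)$ has at most $i+j+1$ members: every other member has first coordinate below $i$ or second coordinate below $j$, and no two members agree in a coordinate. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm.four}\
\begin{enumerate}
\item $\rho^+_\mu(n)\le2$ if $\alpha(n)+4\le\mu\le n$, and also if $7\le\mu\le n\le\tow(65536)$.
\item $\rho(n)\le\rho^+(n)\le4$ if $n\le\tow(65536)$.
\item $\rho^+(n)=4$ if $\tow(18)\le n\le\tow(65536)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem.shift} and Proposition~\ref{prop.product}, applied to the sequences of Lemma~\ref{lem.binary} (with $d=\alpha(n)$ and $x=3$) and Lemma~\ref{lem.four}.

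For the lower bound use Lemma~\ref{lem.ramsey} with $m=3$, $\mu=2$ and $K=7$, so that there are $c=2^{16384}$ labels. We have $\Ram(1,14,c)\le\tow(5)$, and $c^{x^7}\le2^{2^x}$ for $x\ge\tow(5)$. Six applications of (F1) give $N\le\tow(17)$, and hence $3(N+1)\le\tow(18)$. By Lemma~\ref{lem.three}, $\rho^+(n)\ge\rho^+_2(n)>3$ for all $n\ge\tow(18)$.
\end{proof}

\section{Comparison to the literature}\label{sec.lit}

\paragraph{Making models proper.}
The double cover in Example~\ref{ex.lozenge} is from \cite{vDK}, and Proposition~\ref{prop.product} adds copy numbers to the passage from Kripke models to complexes in \cite{GLR21,vDK,GLR22}. Properness in the presence of dead agents is due to Goubault, Ledent and Rajsbaum \cite{GLR22}. They, and later \cite{GKLR}, use unravelling to obtain proper models for completeness proofs, which in general gives infinite models. In Proposition~\ref{prop.exist} we therefore claim only the size bound as new. In \cite{GKLR} one also finds generalized simplicial models in which faces other than facets may be global states. Our models need no copying there, so Theorem~\ref{thm.main} measures what that generalization saves.

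\paragraph{Variables that are not local.}
Bjorndahl and Sink \cite{BS} turn a Kripke model with $N$ states and an arbitrary valuation into a bisimilar one with $N^2$ states, no two of which are related by all agents. This is the notion of properness for pure complexes. The improper model of Example~\ref{ex.lozenge} already satisfies it. They displace copies by modular addition, as we do in Lemma~\ref{lem.shift}. Without locality a linear bound is impossible: if two agents are unable to distinguish $N$ states with different valuations, a bisimilar complex is a bipartite graph of minimum degree at least $N$, and so has at least $N^2$ edges. With local variables and no dead agents, on the other hand, one can merge the states that nobody distinguishes, and no copies are needed. The growth of $\rho$ is thus entirely due to death.

\paragraph{Expressivity.}
B\'ilkov\'a et al.\ \cite{BDKR} show that $\lang_K$ is too weak to characterize bisimilarity, while $\lang^+$ does characterize it on finite simplicial models. By Theorem~\ref{thm.main} this difference has no effect on the leading term of the price of properness. The two-valued semantics of \cite{DKR} is invariant under the same bisimulations, and the formulas in Lemma~\ref{lem.ramsey} have the same truth conditions in it. Our bounds for $\rho^+$ therefore hold for it as well.

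\paragraph{Long bad sequences.}
Bad sequences with prescribed word lengths, and their connection with $\mathrm I\Sigma_2$, are the subject of Friedman \cite{Friedman}. Upper bounds in the fast-growing hierarchy are given by Schmitz and Schnoebelen \cite{SS}. Lexicographic descent, the coding of vectors by runs, and the slowing down of a sequence with extra letters are standard techniques of that area. What we add is the reduction in both directions between such sequences and simplicial representations, with asymptotically no loss in the number of letters.

\section{Further research}\label{sec.further}

\paragraph*{Exact values.}
We do not know whether $\rho^+(n)-h(n)$ or $\rho^+(n)-\rho(n)$ is bounded. The threshold $\tow(18)$ comes from a general Ramsey bound, and we expect that the least $n$ with $\rho^+(n)=4$ is far smaller.

\paragraph*{Distributed knowledge.}
Our representations preserve individual knowledge but not distributed knowledge. In the complex of Example~\ref{ex.lozenge}, agents $a$ and $b$ could find out whether $c$ is alive by comparing their copy numbers. Which models can be represented while preserving the distributed knowledge of all groups up to a given size, and at what price?

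\end{document}
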